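# Convergence of Recurrent Guidance through Classical Mechanics

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrence alternates a guided denoising step with a re-noising step, and serves as local search in diffusion models. Zhang et al. (2025) bound its Wasserstein distance to a strongly log-concave target by combining the theory of the unadjusted Langevin algorithm with a comparison between the target and a tempered copy of it. We give a direct proof from Liouville's theorem and one Taylor expansion. It uses no stochastic calculus, tempered distribution, information inequality or moment bound for the score. The constants are explicit, the assumptions of bounded support and Lipschitz Hessian are removed, and learned sampler variances are allowed. We also restore a constant in the geometric rate that the original $\mathcal O$-notation suppresses, and show that it is needed.

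## 1 Introduction

Training-free guidance steers a pretrained diffusion model with the gradient of a verifier. It is often paired with *recurrence*, which denoises and re-noises a sample several times at one noise level (Lugmayr et al., 2022; Yu et al., 2023; Ye et al., 2024). Zhang et al. (2025) interpret this loop as Langevin MCMC on a guided distribution $\tilde q_t$. Their Theorem 1 bounds its $W_2$ error by a geometrically decaying term plus a bias of order $\sqrt\delta$, where $\delta$ is the step in half log-SNR.

The bias has two sources. Each step is discrete, and it injects slightly less noise than a Langevin step would. The original proof imports a bias bound for the unadjusted Langevin algorithm (ULA) and applies it to a tempered distribution proportional to $\tilde q_t^{\,r}$. It then returns to $\tilde q_t$ through an expansion of the log-partition function, Pinsker's inequality, and a bound on $W_2$ by total variation.

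We handle both sources with one coupling. Place a particle at a sample of $\tilde q_t$, give it the sampler's Gaussian noise as its velocity, and let it obey Newton's law in the potential $-\log\tilde q_t$. Its position keeps the law $\tilde q_t$ and its velocity stays Gaussian. The second-order Taylor polynomial of its path is a Langevin step, and the third derivative is a bounded matrix applied to the velocity. The missing noise has mean zero and is absorbed by Pythagoras' theorem.

The contributions of this paper are:

**i)** A short, self-contained proof of the convergence theorem, with explicit constants and fewer assumptions.

**ii)** A single argument for DDIM and DDPM, including state-dependent variances, which no single tempering exponent describes.

**iii)** A precise form of the statement, with examples showing why its implicit conventions are needed.

## 2 Related Works

**Wasserstein bounds for ULA.** The original proof rests on Lemmas 1 and 2 of Wibisono (2018). The simplest replacement we know is the argument of Dalalyan (2017), which builds on work of Durmus & Moulines (2019) and is refined by Dalalyan & Karagulyan (2019). It couples ULA to a stationary Langevin diffusion. Besides contraction of the gradient step, it needs the existence and invariant law of the diffusion, a second-moment bound for the score, and an estimate of the diffusion's increments. We keep its scheme of contraction plus one-step error, and need none of those three inputs. The use of orthogonality for centered errors, and the resulting square-root recursion, are adapted from the noisy-gradient analyses of Dalalyan (2017) and Dalalyan & Karagulyan (2019).

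Sharper bounds use more tools. Dalalyan & Karagulyan (2026) improve the dependence on conditioning with a diffusion coupling and three auxiliary lemmas. Pedrotti & Whalley (2026) obtain a bias linear in the step size through a Poisson equation and spectral calculus. To apply to recurrence, each of these ULA results needs a further step that accounts for the missing noise.

**Hamiltonian Monte Carlo.** It is classical that a Langevin step is one leapfrog step (Neal, 2011, Sec. 5.2), and Chen & Gatmiry (2023) use this view for the Metropolis-adjusted algorithm. Comparison with the exact Hamiltonian flow is also the standard way to bound the bias of unadjusted Hamiltonian Monte Carlo (Bou-Rabee & Schuh, 2020; Durmus & Eberle, 2024; Chen et al., 2026). We borrow that coupling. Our observation is that, run at stationarity for a time matched to the *drift* of recurrence, it reduces the whole discretization analysis to one Taylor remainder.

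## 3 Backgrounds

### 3.1 Diffusion Models and Recurrent Guidance

Let $q_t$ be the density of $x_t=\alpha_tx_0+\sigma_t\epsilon$ on $\mathbb R^D$, where $\epsilon\sim\mathcal N(0,I)$. Fix a step of the schedule with $0<\alpha_t\le\alpha_{t-1}$ and $0<\sigma_{t-1}<\sigma_t\le1$. Write $\lambda_t=\log(\alpha_t/\sigma_t)$ and

$$
\delta=\lambda_{t-1}-\lambda_t,\qquad h=e^{-2\lambda_t}-e^{-2\lambda_{t-1}},\qquad \beta=\alpha_t^2h=\sigma_t^2(1-e^{-2\delta}).
$$

Given a guidance field $\Delta_t$, one recurrence step from $x$ draws $x_{t-1}$ with the DDIM or DDPM sampler, adds the guidance, and re-noises:

$$
x^+=\frac{\alpha_t}{\alpha_{t-1}}\Big(x_{t-1}+\frac{\alpha_{t-1}}{\alpha_t}\Delta_t(x)\Big)+\sqrt\beta\,\epsilon',\qquad \epsilon'\sim\mathcal N(0,I).\tag{1}
$$

The score $\nabla\log q_t(x)$ enters Eq. 1 with coefficient $\eta=\sigma_t^2(1-e^{-\delta})$ for DDIM and $\eta=\beta$ for DDPM. As in Zhang et al. (2025), the score is exact, the guidance has the form $\Delta_t=c_t\nabla\log\hat f_t$ for a positive annealed verifier $\hat f_t$, and the target is

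$$
\tilde q_t=e^{-U}\propto q_t\,\hat f_t^{\,c_t/\eta},\qquad\text{so that}\qquad \eta\nabla\log q_t+\Delta_t=-\eta\nabla U.\tag{2}
$$

### 3.2 Newtonian Dynamics

We use Liouville's theorem (Arnold, 1989, §16) in the following form: a globally Lipschitz $C^1$ vector field with zero divergence generates, for all times, a flow of volume-preserving diffeomorphisms.

If $U\in C^2(\mathbb R^D)$ has bounded Hessian, this applies to the field $(z,v)\mapsto(v,-\nabla U(z))$ of Newton's equation $z''=-\nabla U(z)$. The energy $U(z)+|v|^2/2$ has time derivative $\nabla U\cdot v-v\cdot\nabla U=0$. Since volume and energy are both preserved, so is the measure $e^{-U(z)-|v|^2/2}\,dz\,dv$. Thus *the flow preserves $\tilde q_t\otimes\mathcal N(0,I)$.*

## 4 Methods

**Problem Formulation.** Let $p_N$ be the law of the sample after $N$ recurrence steps, where the initial law $p_0$ has finite second moment. Theorem 1 of Zhang et al. (2025) assumes that $\tilde q_t$ is $m$-strongly log-concave and $L$-log-smooth, with bounded support and Lipschitz $\nabla^2U$. Its conclusion is written as

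$$
W_2(p_N,\tilde q_t)=\mathcal O\big(\sqrt\delta+h+(1-h)^N\big).\tag{3}
$$

Two conventions are implicit here, both inherited from the contraction lemma that the original proof invokes. The step is small, $\eta\le2/(m+L)$. Also, $(1-h)^N$ stands for $(1-ch)^N$, with $c>0$ independent of $h$ and $N$. Eq. 3 is false without a step restriction, and false in general with $c=1$ (Appendix C). We state both points explicitly, and our contraction rate is at least as fast as the one that lemma supplies.

### 4.1 Recurrence as a Langevin Step with Missing Noise

Substituting the sampler formulas into Eq. 1 gives the following description. The algebra is in Appendix B.

**Proposition 1.** *For both samplers, a recurrence step from $x$ has the law of*

$$
x^+=x-\eta\nabla U(x)+B(x)\epsilon,\qquad\epsilon\sim\mathcal N(0,I),
$$

*where $\alpha_t^2h/2\le\eta\le2\delta$ and the matrix $B(x)$ satisfies $\|B(x)-\sqrt{2\eta}\,I\|_{\rm op}^2\le\eta\delta/2$.*

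### 4.2 Convergence Analysis

**Theorem 1.** *Suppose $U\in C^2(\mathbb R^D)$ satisfies $mI\preceq\nabla^2U\preceq LI$ with $m>0$, and $\eta\le2/(m+L)$. Then for all $N\ge0$,*

$$
W_2(p_N,\tilde q_t)\le\Big(\frac{2L}{3m}+\frac1{\sqrt{2m}}\Big)\sqrt{D\delta}\;+\;(1-m\eta)^N\,W_2(p_0,\tilde q_t).
$$

*In particular, $W_2(p_N,\tilde q_t)=\mathcal O\big(\sqrt\delta+(1-ch)^N\big)$ with $c=m\alpha_t^2/2$.*

*Proof.* Write $\|X\|=(\mathbb E|X|^2)^{1/2}$ and $w_i=W_2(p_i,\tilde q_t)$, and set

$$
\tau=\sqrt{2\eta},\qquad\rho=1-m\eta\in[0,1),\qquad a=\frac{2L}{3m}\sqrt{D\delta},\qquad b=\sqrt{\frac{D\delta}{2m}}.
$$

The map $G(x)=x-\eta\nabla U(x)$ is $\rho$-Lipschitz, because its Jacobian is symmetric with eigenvalues in $[1-L\eta,\,1-m\eta]\subseteq[-\rho,\rho]$.

Let $(x,y)$ be an optimal coupling of $p_i$ and $\tilde q_t$, and let $\epsilon\sim\mathcal N(0,I)$ be independent of it. Solve

$$
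z''=-\nabla U(z),\qquad z(0)=y,\qquad z'(0)=\epsilon.
$$

By Sec. 3.2, $z(s)\sim\tilde q_t$ and $z'(s)\sim\mathcal N(0,I)$ for every $s$. Hence $z'''=-\nabla^2U(z)z'$ satisfies $\|z'''(s)\|\le L\sqrt D$. Taylor's formula and Minkowski's inequality give

$$
z(\tau)=G(y)+\tau\epsilon+R,\qquad
\|R\|=\Big\|\int_0^\tau\frac{(\tau-s)^2}{2}z'''(s)\,ds\Big\|\le\frac{L\sqrt D\,\tau^3}{6}\le(1-\rho)a,
$$

where the last step uses $\tau^3=2\eta\tau\le4\eta\sqrt\delta$.

Now drive the recurrence step with the same $\epsilon$. Then $x^+=G(x)+B(x)\epsilon$ has law $p_{i+1}$, and

$$
x^+-z(\tau)=\big(G(x)-G(y)\big)+\big(B(x)-\tau I\big)\epsilon-R.
$$

The second term has mean zero given $(x,y)$, so it is orthogonal to the first. By Proposition 1, its squared norm is at most $D\eta\delta/2=(1-\rho)b^2\le(1-\rho^2)b^2$. Therefore

$$
w_{i+1}\le\sqrt{\rho^2w_i^2+(1-\rho^2)b^2}+(1-\rho)a.\tag{4}
$$

If $w_i\le b+v$ with $v\ge0$, the expression under the root is at most $b^2+2\rho^2bv+\rho^2v^2\le(b+\rho v)^2$. Taking $v=a+\rho^iw_0$, induction on Eq. 4 yields $w_N\le b+a+\rho^Nw_0$. The last claim follows from $\eta\ge\alpha_t^2h/2$. $\qquad\blacksquare$

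## 5 Limitations and Conclusion

The convergence of recurrent guidance follows from comparing each step with the path of one Newtonian particle. The argument needs only two-sided Hessian bounds, and it removes the additive term $h$ from Eq. 3. Like the original theorem, it concerns one noise level, an exact score, guidance of gradient form and a strongly log-concave target. We do not claim that the bias bound is optimal. For ULA itself, the longer arguments cited in Sec. 2 give better dependence on the step size and on $L/m$.

## References

- V. I. Arnold. *Mathematical Methods of Classical Mechanics*, 2nd ed. Springer, 1989.
- N. Bou-Rabee and K. Schuh. Convergence of unadjusted Hamiltonian Monte Carlo for mean-field models. arXiv:2009.08735, 2020.
- Yifan Chen, X. Cheng, J. Niles-Weed, and J. Weare. Delocalization of bias in unadjusted Hamiltonian Monte Carlo and underdamped Langevin. arXiv:2607.15208, 2026.
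- Yuansi Chen and K. Gatmiry. A simple proof of the mixing of Metropolis-adjusted Langevin algorithm under smoothness and isoperimetry. arXiv:2304.04095, 2023.
- A. S. Dalalyan. Further and stronger analogy between sampling and optimization: Langevin Monte Carlo and gradient descent. *COLT*, 2017.
- A. S. Dalalyan and A. Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stochastic Process. Appl.*, 129(12), 2019.
- A. S. Dalalyan and A. Karagulyan. Improved guarantees for Langevin Monte Carlo with average smoothness. arXiv:2605.31413, 2026.
- A. Durmus and A. Eberle. Asymptotic bias of inexact Markov chain Monte Carlo methods in high dimension. *Ann. Appl. Probab.*, 34(4), 2024.
- A. Durmus and É. Moulines. High-dimensional Bayesian inference via the unadjusted Langevin algorithm. *Bernoulli*, 25(4A), 2019. Preprint 2016.
- J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
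- A. Lugmayr et al. RePaint: Inpainting using denoising diffusion probabilistic models. *CVPR*, 2022.
- R. M. Neal. MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*, 2011.
- A. Nichol and P. Dhariwal. Improved denoising diffusion probabilistic models. *ICML*, 2021.
- F. Pedrotti and P. A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.
- J. Song, C. Meng, and S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021.
- A. Wibisono. Sampling as optimization in the space of measures: The Langevin dynamics as a composite optimization problem. *COLT*, 2018.
- H. Ye et al. TFG: Unified training-free guidance for diffusion models. *NeurIPS*, 2024.
- J. Yu et al. FreeDoM: Training-free energy-guided conditional diffusion model. *ICCV*, 2023.
- X. Zhang, H. Lin, H. Ye, J. Zou, J. Ma, Y. Liang, and Y. Du. Inference-time scaling of diffusion models through classical search. arXiv:2505.23614, 2025.

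## A Appendix Overview

Appendix B proves Proposition 1. Appendix C compares Theorem 1 with the statement as originally printed, and is not used in the proof.

## B Details about the Recurrence Step

The substitution below follows Zhang et al. (2025). Put $k=\alpha_t/\alpha_{t-1}\le1$, $u=e^{-\delta}=k\sigma_{t-1}/\sigma_t$, and $S=\nabla\log q_t(x)$. Then $\beta=\sigma_t^2(1-u^2)$, and Eq. 1 reads

$$
x^+=kx_{t-1}+\Delta_t(x)+\sqrt\beta\,\epsilon'.
$$

**DDIM sampler.** The update of Song et al. (2021) is $x_{t-1}=k^{-1}(x+\sigma_t^2S)-\sigma_{t-1}\sigma_tS$. So $kx_{t-1}=x+\eta S$ with $\eta=\sigma_t^2(1-u)$. Given $x$, the covariance of $x^+$ is $\beta I=\eta(1+u)I$.

**DDPM sampler.** Here $x_{t-1}\sim\mathcal N\big(k^{-1}(x+\beta S),\Sigma(x)\big)$, where

$$
(\sigma_{t-1}^2/\sigma_t^2)\,\beta I\preceq\Sigma(x)\preceq\beta I.
$$

This covers both choices of Ho et al. (2020) and learned interpolations between them (Nichol & Dhariwal, 2021). So $kx_{t-1}$ has mean $x+\eta S$ with $\eta=\beta$. Given $x$, the covariance of $x^+$ is $\eta I+k^2\Sigma(x)$, and $u^2\eta I\preceq k^2\Sigma(x)\preceq\eta I$.

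**Both samplers.** Given $x$, the vector $x^+$ is Gaussian, with mean $x-\eta\nabla U(x)$ by Eq. 2. Let $B(x)$ be the positive square root of its covariance. In both cases,

$$
\eta(1+u^2)I\preceq B(x)^2\preceq2\eta I.
$$

Since $(1+u^2)/2\ge(1+u)^2/4$, the eigenvalues of $B(x)/\sqrt{2\eta}$ lie in $[(1+u)/2,\,1]$. Using $(1-u)^2\le1-u\le\delta$, we get

$$
\|B(x)-\sqrt{2\eta}\,I\|_{\rm op}^2\le\eta(1-u)^2/2\le\eta\delta/2.
$$

Finally, $\eta$ equals $\beta/(1+u)$ or $\beta$, so $\alpha_t^2h/2=\beta/2\le\eta\le\beta\le1-e^{-2\delta}\le2\delta$. $\qquad\blacksquare$

## C Relationship with the Original Statement

**The constant in the rate.** Take $D=1$, standard Gaussian data, $\alpha_t^2=\sigma_t^2=1/2$ and no guidance, so that $\tilde q_t=\mathcal N(0,1)$. Start recurrence at the point $1$. Comparing means and using $\eta\le\beta=h/2<1$ gives

$$
W_2(p_N,\tilde q_t)\ge(1-\eta)^N\ge(1-h/2)^N.
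$$

Fix $s>0$, set $N=\lfloor s/h\rfloor$, and let $\delta\to0$. This lower bound tends to $e^{-s/2}$, while $\sqrt\delta+h+(1-h)^N$ tends to $e^{-s}$. As $s$ is arbitrary, Eq. 3 cannot hold with $c=1$ and a constant independent of $h$ and $N$. When $m\alpha_t^2\ge2$, Theorem 1 does give Eq. 3 with $c=1$.

The per-step factor that the original proof obtains from Lemma 1 of Wibisono (2018) is $\big(1-2\eta mL/(m+L)\big)^{1/2}$. Ours is no larger, since for $\eta\le2/(m+L)$,

$$
(1-m\eta)^2=1-m\eta(2-m\eta)\le1-\frac{2\eta mL}{m+L}.
$$

**The step size.** The condition $\eta\le2/(m+L)$ is the hypothesis of that lemma, applied to $\tilde q_t^{\,r}$ with step $\eta/r$. Some such condition is necessary. For $\tilde q_t=\mathcal N(0,1/m)$ and starting point $1$, the mean of $p_N$ is $(1-m\eta)^N$, which is unbounded when $\eta>2/m$.

**Bounded support.** The original proof uses this assumption only to compare $\tilde q_t$ with its tempered copy. It has to be dropped for the theorem to have content. A density that is $L$-log-smooth on $\mathbb R^D$, as the cited ULA lemmas require, is positive everywhere. So is the density in Eq. 2.

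Requiring smoothness only on the support does not repair this, because a Gaussian step leaves the support with positive probability and the drift is then undefined. Continuing the drift smoothly can make the conclusion false. For example, take $\mathcal N(0,1)$ conditioned on $[-1,1]$ and continue its score as $-x$. By Theorem 1, the resulting chain approaches the unconditioned $\mathcal N(0,1)$ as $\delta\to0$ and $N\eta\to\infty$.
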